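# Guaranteed capacity of a perceptron in the error regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what general position alone guarantees when a perceptron with $N$ real couplings is loaded with $p\ge 2N$ patterns, the desired outputs being independent and unbiased. For every set of patterns in general position, we prove that the mean of the minimal number of errors is at most $(p-2N)/4$, up to corrections which are negligible when $\sqrt{N\ln N}\ll p-2N\ll N$. Patterns on the moment curve show that the constant $1/4$ is optimal. The worst-case capacity at a small error fraction $\epsilon$ is therefore $2+8\epsilon+O(\epsilon^{3/2})$, whereas the classical guarantee is $2+4\epsilon+O(\epsilon^2)$. The guaranteed information content falls below two bits per synapse just above saturation, but exceeds 0.29 bits at every storage level $\alpha\ge2$. The main tool is a transport inequality on the hypercube which gains a factor of two for distributions that are insensitive to a weak bias.

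## 1. Introduction

The critical storage level $\alpha_c=2$ of the perceptron does not depend on the statistics of the input patterns. The purpose of this paper is to find what remains of this universality when the network makes errors.

We consider $p=\alpha N$ patterns $\Xi=(\boldsymbol\xi^1,\dots,\boldsymbol\xi^p)$ in $\mathbb R^N$. They are in *general position*, meaning that any $N$ of them are linearly independent, and are otherwise arbitrary. A dichotomy $\sigma\in\{\pm1\}^p$ assigns a desired output to each pattern. The best couplings make

$$n(\sigma)=\min_{\boldsymbol J\in\mathbb R^N}\#\{\mu:\ \sigma_\mu\,\boldsymbol J\cdot\boldsymbol\xi^\mu\le0\}\tag{1}$$

errors, and $\sigma$ is *separable* if $n(\sigma)=0$. Cover [1] showed that the number of separable dichotomies is the same for all such $\Xi$. For large $N$, almost all dichotomies are separable when $\alpha<2$, and almost none when $\alpha>2$.

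Brunel, Nadal and Toulouse [2] stressed that above saturation the relevant quantity is the information content. For a fraction $\epsilon$ of errors it is $i=\alpha(1-S(\epsilon))$ bits per synapse, where $S$ is the binary entropy. Following Venkatesh and Psaltis [3], they multiplied Cover's number by the number of ways of placing the errors, and arrived at

$$S(1/\alpha)+S(\epsilon)=1,\qquad i=\alpha S(1/\alpha).\tag{2}$$

This product counts a dichotomy once for each separable dichotomy near it. It therefore bounds the information from above, and does not say what can be achieved.

The classical guarantee in the other direction comes from learning about $2N$ patterns and leaving the rest to chance. This makes about $(p-2N)/2$ errors and gives the capacity $2/(1-2\epsilon)$ [3, 4]. To our knowledge, no better constant near saturation has been proved for arbitrary patterns and an extensive number of errors. Cover's number alone cannot give one: a Hamming ball with that many points lies at distance about $(p-2N)/2$ from a typical dichotomy.

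For random patterns, statistical physics gives much more detailed information [5–7], but it uses their distribution in an essential way. The closest work on arbitrary patterns is in discrete geometry. By Gale duality, the dichotomies with $n(\sigma)>k$ are the $k$-neighborly reorientations of a dual configuration. Whether the moment curve maximizes their number was asked in [9], extending a conjecture of Roudneff [8]. The results of [9, 10] concern special ranks, special classes of configurations, or many points at fixed rank. They do not cover the regime in which $p$, $N$ and $k$ grow proportionally.

Here we determine the worst case to leading order in $\alpha-2$. Section 2 states the results. In section 3 a geometrical argument produces a distribution on dichotomies which is insensitive to a weak bias. In section 4 we show that this property halves the cost of transporting it to the uniform distribution. These two steps are combined in section 5, and large storage levels are treated in section 6.

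## 2. Guaranteed information content

### 2.1. Results

Let $\bar n(\Xi)$ be the mean of $n(\sigma)$ over uniformly random $\sigma$. Changing one output changes $n$ by at most one, so $|n-\bar n|$ exceeds $t$ with probability at most $2e^{-2t^2/p}$. It is thus enough to study the mean.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $N\ge1$ and every set $\Xi$ of $p\ge2N$ patterns in general position in $\mathbb R^N$,*

$$\bar n(\Xi)\le\frac{p-2N}{4}+C\,\frac{(p-2N)^{3/2}}{\sqrt p}+C\sqrt{p\ln p}.\tag{3}$$

*For every such $p$ and $N$ there is a set in general position with $\bar n(\Xi)\ge(p-2N)/4$.*

For $\alpha\ge2$ and $p=\lceil\alpha N\rceil$, define the worst-case error fraction and the guaranteed information content by

$$\epsilon^*(\alpha)=\limsup_{N\to\infty}\ \max_\Xi\frac{\bar n(\Xi)}p,\qquad i^*(\alpha)=\alpha\big(1-S(\epsilon^*(\alpha))\big),$$

where the maximum is over sets in general position. The guaranteed capacity is $\alpha^*(\epsilon)=\sup\{\alpha:\epsilon^*(\alpha)\le\epsilon\}$. Theorem 1 and the expansion of $S$ near zero give the following.

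**Corollary.** *As $y\downarrow0$ and $\epsilon\downarrow0$,*

$$\epsilon^*(2+y)=\frac y8+O(y^{3/2}),\qquad \alpha^*(\epsilon)=2+8\epsilon+O(\epsilon^{3/2}),$$

$$i^*(2+y)=2-\frac y4\log_2\frac{e}{2y}+O\Big(y^{3/2}\ln\frac1y\Big).$$

Thus the guaranteed information leaves the value 2 with slope $-\infty$, while the upper bound (2) increases. A simpler argument shows that it never collapses.

**Theorem 2.** *For all $\alpha\ge2$ one has $\epsilon^*(\alpha)\le\pi^{-1}\arccos\alpha^{-1/2}$ and $i^*(\alpha)\ge2/(\pi^2\ln2)>0.29$. Moreover*

$$\frac1{\pi\ln2}\le\liminf_{\alpha\to\infty}i^*(\alpha)\le\limsup_{\alpha\to\infty}i^*(\alpha)\le\frac2{\ln2}.\tag{4}$$

### 2.2. Example: patterns on the moment curve

Take $\boldsymbol\xi^\mu=(1,\mu,\dots,\mu^{N-1})$. These patterns are in general position, and $\boldsymbol J\cdot\boldsymbol\xi^\mu$ is a polynomial in $\mu$ of degree at most $N-1$. A separable dichotomy therefore has at most $N-1$ changes of sign. A random dichotomy has $(p-1)/2$ on average, and each error removes at most two. Hence $\bar n\ge(p-2N+1)/4$, which proves the second assertion of theorem 1.

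### 2.3. Entropies

From now on entropies are in natural units. We write $D(Q\|Q')$ for relative entropy, and $D(Q)$ when $Q'$ is uniform. For a single sign of mean $m$, the latter equals

$$d(m)=\sum_{k\ge1}\frac{m^{2k}}{2k(2k-1)},\qquad\text{so that}\qquad \frac{m^2}2\le d(m)\le\frac{m^2}2(1+m^2).\tag{5}$$

We use two standard facts. The first is the variational inequality

$$\mathbb E_Q\,\phi\le D(Q\|Q')+\ln\mathbb E_{Q'}e^\phi.\tag{6}$$

For the second, let $Q$ be a distribution on a hypercube with mean vector $m$, and let $\Pi_m$ be the product distribution with the same mean. Then

$$D(Q)=\sum_\mu d(m_\mu)+D(Q\|\Pi_m)\ \ge\ \tfrac12|m|^2.\tag{7}$$

For a distribution $P$ on $\{\pm1\}^p$ and a vector $\lambda\in[-1,1]^p$, put

$$R(\lambda)=\mathbb E_P\prod_\mu(1+\lambda_\mu\sigma_\mu).$$

If $P$ is uniform on a set, $R(\lambda)$ is the factor by which output biases $\lambda_\mu$ multiply the probability of that set. We call $P$ *$\zeta$-flat* if it has full support and

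$$\ln R(\lambda)\le\zeta\Big(D(P)+\sum_\mu d(\lambda_\mu)\Big)\qquad\text{for all }\lambda\in[-1,1]^p.\tag{8}$$

This is a variant of entropic independence [11].

## 3. Geometrical argument

In this section $\Xi$ is any set of $p\ge N\ge1$ patterns in general position.

### 3.1. Coding dichotomies by subsets of patterns

Let $L\subset\mathbb R^p$ be the space of local fields $(\boldsymbol J\cdot\boldsymbol\xi^\mu)_\mu$. Choose a basis $a_1,\dots,a_p$ of $\mathbb R^p$ whose first $N$ vectors span $L$, with the following property: for every $j$, the restrictions of $a_1,\dots,a_j$ to any $j$ coordinates are linearly independent.

A generic choice has this property. For $j\le N$, this is because $L$ projects onto any $j$ coordinates. For $j>N$, the restrictions of $a_1,\dots,a_N$ are already independent, and generic further vectors complete them. Let $L_j$ be the span of $a_1,\dots,a_j$.

To a set $M\subset\{1,\dots,p\}$ of size $j$ we attach two vectors:

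- $y^M$ is the unique vector of $a_{j+1}+L_j$ which vanishes on $M$, with $y^M=0$ if $j=p$.
- $x^M$ is the unique vector supported on $M$ with $x^M\perp L_{j-1}$ and $x^M\cdot a_j=1$, with $x^M=0$ if $j=0$.

By the choice of basis, $y^M$ has no zero entry outside $M$, and $x^M$ has none inside $M$. We therefore obtain two dichotomies,

$$T(M)=\operatorname{sgn}(y^M-x^M),\qquad U(M)=\operatorname{sgn}(y^M+x^M).$$

**Lemma 1.**

*(a) If $M\ne M'$, there is an index $\mu$ in their symmetric difference with $T_\mu(M)\ne T_\mu(M')$. In particular $T$ is a bijection onto $\{\pm1\}^p$.*

*(b) The map $U$ takes each value at most twice.*

*(c) If $|M|<N$, then $T(M)$ is separable.*

Property (a) is the familiar condition for a unique sink orientation in linear complementarity [12, 13].

*Proof.* Write $x,y$ and $x',y'$ for the vectors attached to $M\neq M'$. For $\mu$ in the symmetric difference, put $z_\mu=x_\mu y'_\mu+x'_\mu y_\mu$. Exactly one of the two products is non-zero. If $z_\mu>0$, then $T(M)$ and $T(M')$ differ at $\mu$. If $z_\mu<0$, then $U(M)$ and $U(M')$ differ at $\mu$.

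Suppose first that $|M|=|M'|=j$. Then $y-y'\in L_j$ and $x-x'\perp L_j$, so

$$\sum z_\mu=-(x-x')\cdot(y-y')=0.$$

Both signs therefore occur.

Suppose next that $|M|<|M'|$. The sum of $z_\mu$ over the non-empty set $M'\setminus M$ is $x'\cdot y$. This equals 1 if $|M'|=|M|+1$, and 0 otherwise. So a positive term always occurs, which proves (a). A negative term occurs unless the sizes differ by exactly one. Three sets cannot have sizes differing pairwise by one, which proves (b).

For (c), note that $y^M\in L$, and that some vector of $L$ equals $-x^M$ on $M$. Adding a small positive multiple of this vector to $y^M$ gives a vector of $L$ with signs $T(M)$. ∎

### 3.2. Insensitivity to a weak bias

Fix $0<\theta<1$. Put each index in $M$ independently with probability $(1-\theta)/2$, and let $P_\theta$ be the distribution of $T(M)$. Since $T$ is a bijection, $P_\theta$ has full support and

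$$D(P_\theta)=p\,d(\theta).\tag{9}$$

**Lemma 2.** *If $\theta^2p\ge1$, then $P_\theta$ is $12\theta$-flat.*

For biases of constant magnitude, this is related to Wagner's bound on the levels of an arrangement [14]. We need arbitrary biases, and give a direct proof.

*Proof.* For any set $A$ of indices, lemma 1(a) shows that $M\mapsto(M\cap A,\ T(M)|_{A^c})$ is injective, and hence bijective. As $M$ ranges over the sets disjoint from $A$, the restriction $T(M)|_{A^c}$ therefore takes each value once. It follows that

$$\sum_{M:\,M\cap A=\emptyset}\ \prod_{\mu\notin A}\frac{1+\lambda_\mu T_\mu(M)}2=1.$$

Multiply by $\theta^{|A|}(1-\theta)^{p-|A|}$ and sum over $A$. With $c=2\theta/(1+\theta)$, the result is the identity

$$\mathbb E\Big[\prod_{\mu\in M}(1+\lambda_\mu T_\mu)\prod_{\mu\notin M}\big(1+(1-c)\lambda_\mu T_\mu\big)\Big]=1.\tag{10}$$

For $|t|\le1$ we have

$$\frac{1+t}{1+(1-c)t}=1+\frac{ct}{1+(1-c)t}\le1+ct\le e^{ct}.$$

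Also $(T+U)/2$ vanishes on $M$ and equals $T$ outside $M$. Writing $\Lambda=\prod_\mu(1+\lambda_\mu T_\mu)$, we deduce from (10) that

$$\mathbb E\big[\Lambda\,e^{-c\,\lambda\cdot(T+U)/2}\big]\le1.$$

Let $R=R(\lambda)=\mathbb E\Lambda$. We may assume $R\ge1$. Let $Q$ be the distribution of $M$ reweighted by $\Lambda/R$. Jensen's inequality gives

$$\ln R\le\tfrac c2\,\lambda\cdot\mathbb E_Q(T+U)\le2\theta|\lambda|\sqrt{2\big(D(Q)+\ln2\big)}.\tag{11}$$

The second step uses (7). Indeed, by lemma 1, the distributions of $T$ and $U$ under $Q$ have relative entropies at most $D(Q)+\ln2$.

It remains to bound $D(Q)$. The density of $Q$ with respect to the uniform distribution on subsets is $\varrho\Lambda/R$, where $\varrho=(1-\theta)^{|M|}(1+\theta)^{p-|M|}$. Under the uniform distribution, each of $\varrho$ and $\Lambda$ is a product of independent factors. Since $1+6t^2+t^4\le e^{6t^2}$, their fourth moments are at most $e^{6\theta^2p}$ and $e^{6|\lambda|^2}$. Two applications of (6) give

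$$4D(Q)\le\mathbb E_Q\ln\varrho^4+\mathbb E_Q\ln\Lambda^4\le2D(Q)+6(\theta^2p+|\lambda|^2).$$

As $\theta^2p\ge1$, it follows that $D(Q)+\ln2\le4(\theta^2p+|\lambda|^2)$. Then (11) gives $\ln R\le6\theta(\theta^2p+|\lambda|^2)$, and (5) and (9) complete the proof. ∎

## 4. Entropic argument

This section does not involve the perceptron. Throughout, $P$ is a $\zeta$-flat distribution on $\{\pm1\}^p$, with $0<\zeta\le1$, and $K=D(P)$.

### 4.1. Entropy of a random subset of the outputs

Let $P_A$ be the marginal of $P$ on a set $A$ of indices. Define

$$h(a)=\mathbb E_A\,D(P_A),$$

where $A$ contains each index independently with probability $a$. This is a polynomial with $h(0)=0$ and $h(1)=K$. Let $m^A_\mu=\mathbb E_P[\sigma_\mu\mid\sigma_A]$. The chain rule gives

$$h'(a)=\sum_\mu\mathbb E\,d(m^A_\mu),\tag{12}$$

where in the term $\mu$ the set $A$ is drawn from the other indices. By Jensen's inequality each term is non-decreasing in $a$. Thus $h$ is convex and non-decreasing, and $h(a)\le aK$.

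For a product distribution $h(a)=aK$. The next lemma says that for a flat distribution $h(a)$ is, on average, no larger than about $a^2K$.

**Lemma 3.** *Let $g=\max(h-2\zeta K,0)$. Then*

$$\int_0^1\frac{g(b)}{b^2}\,db\le K.\tag{13}$$

*Moreover $g(b)\le4b^2K$ whenever $1/b$ is an even integer.*

*Proof.* Let $A$ and $B$ be disjoint, and let $\rho_B$ be the density of $P_B$ with respect to the uniform distribution. Given $\sigma_A$, let $Q$ be the conditional distribution of $\sigma_B$. Let $m$ be its mean, extended by zero outside $B$. Since $\mathbb E_{\Pi_m}\rho_B=R(m)$, formulae (7) and (6) give

$$D(Q)\ge\sum_{\mu\in B}d(m^A_\mu)+\mathbb E_Q\ln\rho_B-\ln R(m).$$

Average over $\sigma_A$. The left side becomes $D(P_{A\cup B})-D(P_A)$, and the middle term on the right becomes $D(P_B)$.

Now put each index independently in $A$ with probability $a$, or in $B$ with probability $b$, where $a+b\le1$. Using (12) and (8),

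$$h(a+b)-h(a)\ge b\,h'(a)+h(b)-\zeta\big(K+b\,h'(a)\big).$$

Convexity gives $b\,h'(a)\le h(a+b)-h(a)\le K$. Hence

$$g(b)\le h(a+b)-h(a)-b\,h'(a).\tag{14}$$

Fix $s=a+b$. After division by $b^2$, the right side of (14) is minus the derivative in $b$ of $[h(s)-h(s-b)]/b$. Therefore

$$\int_0^s\frac{g(b)}{b^2}\,db\le h'(s)-\frac{h(s)}s.$$

Integrating over $s\in(0,1)$ gives

$$\int_0^1\frac{g(b)}{b^2}\,db-\int_0^1\frac{g(b)}b\,db\le K-\int_0^1\frac{h(s)}s\,ds.$$

Since $g\le h$, this proves (13).

Finally, (14) implies $g(b)\le b\,[h'(a+b)-h'(a)]$. For $b=1/(2\ell)$, sum this over $a=0,b,\dots,(\ell-1)b$. We obtain $\ell g(b)\le b\,h'(1/2)\le2bK$, which is the last assertion. ∎

### 4.2. From entropy to errors

For a non-empty set $\mathcal T\subset\{\pm1\}^p$ and a set $V$ of indices, let

$$f_V(\sigma)=\min_{\tau\in\mathcal T}\#\{\mu\in V:\sigma_\mu\ne\tau_\mu\}.$$

We write $f$ when $V$ contains all the indices.

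**Proposition 4.** *Let $0<\kappa<1$. Let $\sigma$ be uniform, and let $V$ be obtained, independently of $\sigma$, by discarding each index independently with probability at least $\kappa$. Then*

$$\mathbb E f_V(\sigma)\le\mathbb E_Pf+\frac K{8\kappa}\,(1+2\kappa)^2\,(1+16\sqrt\zeta).\tag{15}$$

This is a transport inequality in the spirit of Talagrand [15] and Marton [16]. Flatness is essential for the constant. If $P$ is a product with small bias $2\kappa$ and $\mathcal T$ is a Hamming ball just large enough to carry it, the left side is about $K/(4\kappa)$ for large $p$. An analogous role of Gaussian mixtures in the logarithmic Sobolev inequality is studied in [17]. As in the work of Otto and Villani [18], our proof follows a noise process.

*Proof.* Start from $\sigma(0)$ with distribution $P$, and replace each sign by a fresh uniform sign at rate one. Let $H(t)$ be the relative entropy of the distribution of $\sigma(t)$. Let $m_\mu$ be the conditional mean of $\sigma_\mu(t)$ given all the other signs at time $t$. We use two known inequalities, proved in appendix A:

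$$H(t)\le h(e^{-2t}),\qquad\sum_\mu\mathbb E\,m_\mu^2\le-H'(t).\tag{16}$$

Independently, discard each index at a rate $r(t)>0$, to be chosen below. Let $V(t)$ be the set of surviving indices, and let $F(t)=\mathbb Ef_{V(t)}(\sigma(t))$.

For $\mu\in V$, the difference $f_V-f_{V\setminus\mu}$ is 0 or 1, and it is 0 for at least one value of $\sigma_\mu$. Condition on $V$ and on the other signs. If the difference is 0 for both values, index $\mu$ contributes nothing to $F'$. Otherwise it equals $(1-u\sigma_\mu)/2$ for some sign $u$. The noise then contributes $um_\mu/2$, and discarding contributes $-r(1-um_\mu)/2$. Their sum is

$$\tfrac12\big[(1+r)um_\mu-r\big]\le\frac{(1+r)^2m_\mu^2}{8r},$$

because $z-r\le z^2/(4r)$ for all real $z$. Thus

$$F'(t)\le\frac{(1+r(t))^2}{8r(t)}\,\big(-H'(t)\big).\tag{17}$$

We now choose the rate. Put $b_0=1/(2\lceil\zeta^{-1/2}\rceil)$, so that $\sqrt\zeta/4\le b_0\le\sqrt\zeta/2$. Define

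$$w(b)=\begin{cases}1/b,& b\ge b_0,\\ (b_0b)^{-1/2},& b\le b_0,\end{cases}\qquad\qquad r(t)=\frac{2\kappa}{(1+b_0)\,w(e^{-2t})}.$$

Then $r\le2\kappa$ and $\int_0^\infty r\,dt=\kappa$. In the limit $t\to\infty$, the signs are uniform and each index has been discarded with probability $1-e^{-\kappa}\le\kappa$. Discarding more indices can only decrease $f_V$, so the left side of (15) is at most $F(\infty)$. Also $F(0)=\mathbb E_Pf$.

Integrate (17) by parts and use (16). The boundary term at infinity vanishes because $H(t)\le Ke^{-2t}$. We get

$$F(\infty)-F(0)\le\frac{(1+2\kappa)^2(1+b_0)}{16\kappa}\Big(K+\int_0^1h(b)\,|w'(b)|\,db\Big).\tag{18}$$

By (13), the part of the integral over $[b_0,1]$ is at most

$$K+2\zeta K/b_0\le K+8\sqrt\zeta\,K.$$

On $[0,b_0]$, convexity gives $h(b)\le b\,h(b_0)/b_0$, so this part is at most $h(b_0)/b_0$. Lemma 3 gives $h(b_0)\le3\zeta K$, and hence $h(b_0)/b_0\le12\sqrt\zeta\,K$.

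The last factor in (18) is therefore at most $2K(1+10\sqrt\zeta)$. Since $(1+b_0)(1+10\sqrt\zeta)\le1+16\sqrt\zeta$, we obtain (15). ∎

## 5. Number of errors above saturation

Proposition 4 does not count errors on the discarded patterns. We now show that these patterns can be paid for by giving up about the same number of degrees of freedom in the couplings.

Let $V$ and $Z$ be disjoint sets of indices. If $|Z|<N$, let $n_{V,Z}(\sigma)$ be the minimal number of errors on $V$ among couplings orthogonal to all the patterns in $Z$. We call the patterns in $Z$ *frozen*. If $|Z|\ge N$, set $n_{V,Z}=p$. A bar again denotes the mean over uniform $\sigma$.

**Lemma 5.** *Let $0<\kappa<1/2$. Independently for each index, put it in $Z$ with probability $\kappa$, discard it with probability $\kappa$, and put it in $V$ otherwise. Then $\bar n(\Xi)\le\mathbb E\,\bar n_{V,Z}$.*

*Proof.* It suffices to prove that, for $\mu\in V$,

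$$\bar n_{V,Z}\le\tfrac12\big(\bar n_{V\setminus\mu,\,Z}+\bar n_{V\setminus\mu,\,Z\cup\mu}\big),\tag{19}$$

and then to treat the indices one after another. If $|Z|\ge N$, both sides equal $p$.

If $|Z|<N$, general position provides a vector orthogonal to the frozen patterns but not to $\boldsymbol\xi^\mu$. Suppose $\boldsymbol J\cdot\boldsymbol\xi^\mu=0$. Adding a small multiple of this vector, with the appropriate sign, makes pattern $\mu$ correct and spoils no correct pattern. Hence $n_{V,Z}\le n_{V\setminus\mu,Z\cup\mu}$ for both values of $\sigma_\mu$.

Next take optimal couplings for $(V\setminus\mu,Z)$, perturbed if necessary so that the field of pattern $\mu$ is non-zero. They show that $n_{V,Z}\le n_{V\setminus\mu,Z}$ for at least one value of $\sigma_\mu$. Averaging over $\sigma$ gives (19). ∎

*Proof of theorem 1.* Put

$$\delta=\frac{p-2N+2\sqrt{p\ln p}}p.$$

We shall prove that $\bar n(\Xi)\le\delta p/4+C'\delta^{3/2}p+1$ for an absolute constant $C'$, which implies (3). For $\delta>1/48$ this follows from $\bar n\le p$. Otherwise set

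$$\kappa=\delta+8\delta^2\le2\delta,\qquad\theta=2\kappa\le1/12,$$

and draw $V$ and $Z$ as in lemma 5.

Condition on $Z$, with $|Z|<N$. Project the other $p'=p-|Z|$ patterns onto the orthogonal complement of the frozen ones. They are in general position in dimension $N-|Z|$. Each of them is discarded independently with probability $\kappa/(1-\kappa)\ge\kappa$.

Let $\mathcal T$ be their set of separable dichotomies, so that $n_{V,Z}\le f_V$, and construct $P_\theta$ for them as in section 3. Since $p'\ge p/2$, we have $\theta^2p'\ge8\ln p\ge1$. By lemma 2, $P_\theta$ is $\zeta$-flat with $\zeta=24\kappa\le1$. Formulae (5) and (9) and lemma 1(c) give

$$K\le2\kappa^2p\,(1+4\kappa^2),\qquad\mathbb E_{P_\theta}f\le p\,\Pr\big(|M|\ge N-|Z|\ \big|\ Z\big).$$

Apply proposition 4 and average over $Z$. With lemma 5 we obtain

$$\bar n(\Xi)\le p\,\Pr\big(|Z|+|M|\ge N\big)+\frac{\kappa p}4\big(1+O(\sqrt\kappa)\big).\tag{20}$$

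Here $M$ contains each index outside $Z$ independently with probability $(1-\theta)/2$, and the first term also accounts for the case $|Z|\ge N$.

The variable $|Z|+|M|$ is binomial with $p$ trials. Its mean is

$$p\Big(\frac12-\frac\kappa2+\kappa^2\Big)\le\frac{p(1-\delta)}2=N-\sqrt{p\ln p}.$$

By Hoeffding's inequality, the probability in (20) is at most $p^{-2}$. Substituting the value of $\kappa$ gives the required bound. ∎

## 6. Large storage levels

To prove theorem 2 we use a theorem of Forster [19]. It states that $p\ge N$ patterns in general position can be brought, by an invertible linear map followed by normalization of each pattern, to unit vectors satisfying

$$\sum_\mu\boldsymbol\xi^\mu(\boldsymbol\xi^\mu)^{\mathsf T}=\alpha I,\qquad\alpha=p/N.\tag{21}$$

This operation does not change $n(\sigma)$, so we may assume (21).

Let $G_\mu$ be independent standard Gaussian variables with $\sigma_\mu=\operatorname{sgn}G_\mu$, and take $\boldsymbol J=\sum_\mu G_\mu\boldsymbol\xi^\mu$. The field $\boldsymbol J\cdot\boldsymbol\xi^\mu$ has variance $\alpha$, and covariance 1 with $G_\mu$. The two have opposite signs with probability $\pi^{-1}\arccos\alpha^{-1/2}$. This proves the bound on $\epsilon^*$, and it gives $1-2\epsilon^*\ge2/(\pi\sqrt\alpha)$. Since $1-S(\epsilon)=d(1-2\epsilon)/\ln2$, formula (5) yields $i^*\ge2/(\pi^2\ln2)$.

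For the lower bound in (4), take the Hebb rule with a little noise:

$$\boldsymbol J=\sum_\nu\sigma_\nu\boldsymbol\xi^\nu+s\sqrt\alpha\,\boldsymbol G,$$

where $s>0$ and $\boldsymbol G$ is an independent standard Gaussian vector. Then

$$\sigma_\mu\,\boldsymbol J\cdot\boldsymbol\xi^\mu=1+\sqrt\alpha\,(X+sG).$$

Here $X$ is a sum of independent symmetric terms bounded by $\alpha^{-1/2}$, with total variance $1-1/\alpha$, and $G$ is an independent standard Gaussian variable.

By the Berry–Esseen theorem, the density of $X+sG$ converges as $\alpha\to\infty$ to the Gaussian density of variance $1+s^2$. The convergence is uniform in its argument, in $N$ and in the patterns. The probability $\epsilon$ of an error on pattern $\mu$ therefore satisfies

$$1-2\epsilon=\Pr\big(|X+sG|<\alpha^{-1/2}\big)\sim\sqrt{\frac2{\pi\alpha(1+s^2)}}.$$

Letting $s\to0$ gives $\liminf i^*\ge1/(\pi\ln2)$. Thus the Hebbian value given in [2] for random patterns is available for all patterns in general position.

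For the upper bound, we show in appendix B that on the moment curve

$$p-2\bar n\le\frac p{j+1}+jN\qquad\text{for every integer }j\ge1.\tag{22}$$

The choice $j=\lfloor\sqrt\alpha\rfloor$ gives $1-2\epsilon^*\le2/\sqrt\alpha$. Hence $\limsup i^*\le2/\ln2$, and theorem 2 is proved.

## 7. Conclusion

General position determines the worst behaviour of a perceptron at the onset of the error regime. At least three quarters of the patterns in excess of $2N$ can be stored, to leading order in $\alpha-2$, and no larger fraction can be promised. Equivalently, each tolerated error is worth at least two additional couplings. The gain over the classical guarantee comes from the insensitivity of the separable dichotomies to a weak bias, which their number alone does not reveal.

Several questions remain open. We have not determined $\epsilon^*(\alpha)$ exactly at any fixed $\alpha>2$, and we do not know whether the moment-curve bound $1/4-1/(2\alpha)$ is exact on an interval. The two constants in (4) differ by a factor $2\pi$. Finally, the rules of section 6 are explicit once the transformation (21) is known, but the proof of theorem 1 gives no efficient way of finding the couplings.

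## Appendix A. Entropy under noise

The first inequality in (16) is due to Samorodnitsky [20]; see also [21]. Let $Q$ be a distribution on a hypercube, and $Q'$ its marginal without coordinate $\mu$. Noise acting for a time $t$ on this coordinate alone multiplies its conditional mean $m_\mu$ by $e^{-t}$. By (5), the new relative entropy is

$$D(Q')+\mathbb E\,d(e^{-t}m_\mu)\le D(Q')+e^{-2t}\,\mathbb E\,d(m_\mu)=(1-e^{-2t})D(Q')+e^{-2t}D(Q).$$

The right side is the mean relative entropy when the coordinate is instead kept with probability $e^{-2t}$ and removed otherwise. Operations on different coordinates commute, so this replacement can be made for each coordinate in turn. This gives $H(t)\le h(e^{-2t})$.

For the second inequality, write the density of $\sigma(t)$ as $\rho=\bar\rho_\mu(1+m_\mu\sigma_\mu)$, where $\bar\rho_\mu$ is its average over $\sigma_\mu$. Since $\partial_t\rho=\sum_\mu(\bar\rho_\mu-\rho)$,

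$$-H'(t)=\sum_\mu\mathbb E\big[m_\mu\operatorname{artanh}m_\mu\big]\ge\sum_\mu\mathbb E\,m_\mu^2.$$

## Appendix B. The moment curve at all storage levels

Let $\Delta_0$ be uniform on $\{-j,-j+2,\dots,j\}$ and independent of $\sigma$. Give a sign sequence $\tau_1,\dots,\tau_{t+1}$ the score

$$\tfrac12\Delta_0\tau_1+\sum_{\mu\le t}\sigma_\mu\tau_\mu-j\,\#\{\mu\le t:\tau_\mu\ne\tau_{\mu+1}\}.$$

Let $W_t^\pm$ be the best score with $\tau_{t+1}=\pm1$. Then $W_0^\pm=\pm\Delta_0/2$ and

$$W_t^\pm=\max\big(W_{t-1}^\pm\pm\sigma_t,\ \ W_{t-1}^\mp\mp\sigma_t-j\big).$$

The difference $\Delta_t=W_t^+-W_t^-$ equals $\Delta_{t-1}+2\sigma_t$ clipped to $[-j,j]$, so it remains uniform. The sum $W_t^++W_t^-$ increases by 2 when clipping occurs and is otherwise unchanged. Clipping has probability $1/(j+1)$ at each step. Therefore

$$\mathbb E\max(W_p^+,W_p^-)\le\frac p{j+1}+\frac j2.$$

A separable dichotomy nearest to $\sigma$, extended by $\tau_{p+1}=\tau_p$, has score at least $p-2n(\sigma)-j(N-1)-j/2$. Taking means gives (22).

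## References

[1] Cover T M 1965 *IEEE Trans. Electron. Comput.* **14** 326

[2] Brunel N, Nadal J-P and Toulouse G 1992 *J. Phys. A: Math. Gen.* **25** 5017

[3] Venkatesh S S and Psaltis D 1992 *IEEE Trans. Pattern Anal. Mach. Intell.* **14** 87

[4] Venkatesh S S 1986 *Neural Networks for Computing (AIP Conf. Proc. 151)* ed J S Denker (New York: AIP)

[5] Gardner E and Derrida B 1988 *J. Phys. A: Math. Gen.* **21** 271

[6] Stojnic M 2013 Spherical perceptron as a storage memory with limited errors *Preprint* arXiv:1306.3809

[7] OpenAI 2026 The free energy of the spherical random perceptron *Preprint* github.com/openai/math

[8] Roudneff J-P 1991 *Discrete Math.* **98** 185

[9] Hernández-Ortiz R, Knauer K and Montejano L P 2023 On $k$-neighborly reorientations of oriented matroids *Preprint* arXiv:2306.00414

[10] Hernández R and Montejano L P 2025 New results on $k$-Roudneff's conjecture *Preprint* arXiv:2509.20255

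[11] Anari N, Jain V, Koehler F, Pham H T and Vuong T-D 2022 *Proc. 54th ACM Symp. on Theory of Computing* p 1418

[12] Stickney A and Watson L 1978 *Math. Oper. Res.* **3** 322

[13] Szabó T and Welzl E 2001 *Proc. 42nd IEEE Symp. on Foundations of Computer Science* p 547

[14] Wagner U 2006 *Proc. 47th IEEE Symp. on Foundations of Computer Science* p 635

[15] Talagrand M 1995 *Publ. Math. IHÉS* **81** 73

[16] Marton K 1996 *Geom. Funct. Anal.* **6** 556

[17] Eldan R, Lehec J and Shenfeld Y 2020 *Ann. Inst. H. Poincaré Probab. Statist.* **56** 2253

[18] Otto F and Villani C 2000 *J. Funct. Anal.* **173** 361

[19] Forster J 2002 *J. Comput. Syst. Sci.* **65** 612

[20] Samorodnitsky A 2016 *IEEE Trans. Inform. Theory* **62** 5446

[21] Polyanskiy Y and Wu Y 2017 *Convexity and Concentration* (New York: Springer) p 211
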